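# Exact Conditions for the Consistency of Bernstein Polynomial Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bernstein prior draws a density on $[0,1]$ by choosing an order $k$, with probability $p(k)$, and then the weights of a mixture of $k$ fixed beta densities. Petrone and Wasserman (2002) proved that the posterior is Hellinger consistent if the true density $f_0$ is continuous and $p$ decays faster than every geometric sequence.

We find the exact form of both assumptions. At a non-uniform $f_0$, the posterior is Hellinger consistent for all fully supported priors on the weights if and only if $\int f_0\log f_0<\infty$ and $\sum_k p(k)e^{c\sqrt k}<\infty$ for some $c>0$.

We then show that no tail condition on $p$ is needed when the weights are exchangeable. When they come from an arbitrary species sampling process, consistency again holds for every $p$ and every density of finite entropy, with one possible exception: the prior guess itself. For two classes of priors we determine exactly when this exception can occur. An explicit Dirichlet mixture is shown to be inconsistent at its own prior guess.

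## 1 Introduction

Bernstein priors were introduced by Petrone (1999*a*,*b*) for nonparametric inference about a density on the unit interval. Write $\beta_{j,k}$ for the beta density with parameters $(j,k-j+1)$. Under such a prior the data arise in three stages:

(a) an order $\tilde k$ is drawn from a probability function $p$ on $\{1,2,\ldots\}$;

(b) given $\tilde k=k$, a vector $\tilde w$ is drawn from a distribution $H_k$ on the simplex of probability vectors of length $k$;

(c) given $\tilde k=k$ and $\tilde w=w$, the observations $X_1,X_2,\ldots$ are i.i.d. with the Bernstein density
$$b(x;k,w)=\sum_{j=1}^k w_j\,\beta_{j,k}(x).$$

We denote the random density by $\tilde b$, its law by $\pi$, and the posterior given $X^n=(X_1,\ldots,X_n)$ by $\pi(\cdot|X^n)$. Unless stated otherwise, we assume that

(S) for every $k$, $p(k)>0$ and $H_k$ has the whole simplex as its support.

Suppose that the data are in fact i.i.d. from $P_0$, with density $f_0$. Petrone and Wasserman (2002, Theorem 2) proved weak consistency of the posterior when $f_0$ is continuous and each $H_k$ has a positive density. Their Theorem 5 gives Hellinger consistency if, in addition, $\sum_{k\ge k_n}p(k)\le e^{-rn}$ for some $r>0$ and $k_n=o(n)$. This forces $\sum_k p(k)e^{ck}<\infty$ for all $c$, so even a geometric $p$ is excluded.

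Walker (2004, Section 6.3) reached the same tail requirement by a martingale method, and Wu and Ghosal (2008) recovered the weak consistency theorem from a general result on kernel mixtures. Ghosal (2001), Walker, Lijoi and Prünster (2007) and Kruijer and van der Vaart (2008) obtained rates of convergence for smooth $f_0$ and Dirichlet weights, again under tail conditions on $p$.

Our aim is to determine what consistency really requires. The two relevant conditions are finite entropy,
$$\int f_0\log f_0<\infty, \tag{1}$$
and
$$\sum_{k}p(k)\,e^{c\sqrt k}<\infty\quad\text{for some }c>0. \tag{2}$$
For any given $p$ and $f_0$ we prove that:

(i) the posterior is weakly consistent for every choice of the $H_k$ if and only if (1) holds;

(ii) if $f_0$ is not uniform, the posterior is Hellinger consistent for every choice of the $H_k$ if and only if (1) and (2) hold, while at the uniform density it is always consistent;

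(iii) the posterior is Hellinger consistent for every choice of *exchangeable* $H_k$ if and only if (1) holds, however heavy the tail of $p$.

Many priors are not exchangeable, because they are centered at a prior guess $G$. We treat weights generated by an arbitrary species sampling process, which may depend on $\tilde k$ in any way, and prove that:

(iv) for every $p$, the posterior is Hellinger consistent at every $P_0\ne G$ satisfying (1). For Dirichlet and Pitman–Yor processes with fixed parameters, it is consistent at $P_0=G$ as well;

(v) the exception is real. For a Dirichlet process with precision $k^\gamma$, and $P_0=G$ satisfying (1) and not itself a Bernstein distribution, some $p$ gives inconsistency if and only if $0<\gamma\le1/2$.

In each case, Hellinger consistency of the posterior carries over to the predictive density by convexity.

Several ingredients have precedents. The role of $\sqrt k$ as an effective dimension appears in the coarsened prior of Kruijer and van der Vaart (2008) and in the beta mixtures of Rousseau (2010). The sufficiency of (2) is the counterpart of the bandwidth conditions for normal mixtures in Ghosal, Ghosh and Ramamoorthi (1999) and Lijoi, Prünster and Walker (2005). Our counterexamples to Hellinger consistency use the mechanism of the one in Barron, Schervish and Wasserman (1999), namely rough densities whose average is close to the truth. Consistency under any prior on the dimension, except at the prior mean, was discovered in binary regression by Diaconis and Freedman (1993); see also Coram and Lalley (2006).

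The closest result to (iv) that we know in density estimation is Theorem 2 of Bariletto and Walker (2026). It allows any fully supported prior on the bandwidth $\sigma$ of a normal mixture, provided the base measure has the conjugate form $N(\mu_0,\sigma^2/\kappa_0)$, and they note that it extends to proper species sampling priors. That base measure collapses to a point as $\sigma\to0$. Here the base measure is arbitrary.

Sections 2 and 3 establish (i) and (ii). Section 4 proves (iii) and (iv), using a test based on the gaps between observations. Section 5 studies the case $P_0=G$, and Section 6 gives examples. Some elementary facts on the beta kernel are verified in the Appendix.

## 2 Weak consistency of the Bernstein posterior

We begin with notation. Let $\mathcal B_k$ be the compact convex set of Bernstein densities of order $k$, and let $\pi_k$ be the prior given $\tilde k=k$. The uniform distribution on the simplex of order $k$ is $\mu_k$, and $\lambda$ is Lebesgue measure. Probabilities under the Bayesian model (a)–(c) are written $\mathbf P$. Expectation under sampling from $P_0$ is $E_0$, and limit statements about the posterior refer to this sampling.

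We write $K(f_0,f)$ for the Kullback–Leibler divergence and $\|P-P_0\|$ for the supremum distance between distribution functions. Since $P_0$ is continuous, the balls of this distance form a base of weak neighborhoods of $P_0$. Put
$$R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},\qquad I_n(A)=\int_A R_n\,d\pi,\qquad I_n=\int R_n\,d\pi,$$
so that $\pi(A|X^n)=I_n(A)/I_n$. The letter $c$ denotes positive constants that do not depend on $n$ and may change from line to line.

The following facts are proved in the Appendix. First, $\mathcal B_k\subset\mathcal B_{k+1}$, and
$$\beta_{j,k}(x)\le\min\Big\{k,\ \sqrt{k/(x(1-x))}\Big\}. \tag{3}$$
Second, if $(j-1)/k\le y\le j/k$, then
$$\int_{|x-y|>s}\beta_{j,k}(x)\,dx\le2e^{-2ks^2}. \tag{4}$$
In particular, $\beta_{j,k}$ gives mass more than $0.72$ to an interval of length at most $2/\sqrt k$. Third, let $B_kf$ be the Bernstein density with weights $\int_{(j-1)/k}^{j/k}f$. Then $B_k$ preserves constant upper and lower bounds, and
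$$B_kf\to f\text{ in }L_1\text{ for every density }f,\qquad |B_kf-f|\le L/\sqrt k\text{ if }f\text{ is }L\text{-Lipschitz}. \tag{5}$$

The positive results rest on the following theorem of Schwartz (1965) and Barron (1988); see Ghosal and van der Vaart (2017, Chapter 6).

**Theorem 1** *Suppose that $\pi\{b:K(f_0,b)<\delta\}>0$ for every $\delta>0$. Then the posterior is weakly consistent at $P_0$. Moreover, let $A$ be a measurable set of densities, and suppose that there are sets $\Omega_n\subset[0,1]^n$ with*
$$P_0^n(\Omega_n)\le e^{-cn},\qquad \mathbf P(\tilde b\in A,\ X^n\notin\Omega_n)\le e^{-cn}$$
*for all large $n$. Then $\pi(A|X^n)\to0$ a.s., exponentially fast.*

Our first result identifies the densities at which weak consistency is guaranteed.

**Theorem 2** *If (1) holds, then $f_0$ satisfies the Kullback–Leibler condition of Theorem 1, and the posterior is weakly consistent. If (1) fails, then for every $p$ there are exchangeable $H_k$ with positive densities, and a weak neighborhood $U$ of $P_0$, such that $\pi(U|X^n)\to0$ a.s.*

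Both parts use one approximation property, obtained by a standard truncation.

**Lemma 1** *Let $f_0$ be any density and let $a<\int f_0\log f_0\le\infty$. For every large $k$ there is $b^*\in\mathcal B_k$, with all weights positive, such that $\int f_0\log b^*>a$.*

*Proof.* Let $f_L$ be the density proportional to $(f_0\wedge L)\vee L^{-1}$. The normalizing constant tends to one as $L\to\infty$. Monotone convergence on $\{f_0\ge1\}$ and bounded convergence on $\{f_0<1\}$ give $\int f_0\log f_L\to\int f_0\log f_0$. Fix $L$ with $\int f_0\log f_L>a$. The densities $B_kf_L$ are uniformly bounded away from zero and infinity, and converge to $f_L$ in measure by (5). Hence $\int f_0\log B_kf_L\to\int f_0\log f_L$. $\diamond$

**Proof of Theorem 2.** Assume (1). Lemma 1 gives $b^*=b(\cdot;k,w^*)$ with positive weights and $K(f_0,b^*)<\delta$. On the nonempty open set $\{w:w_j>e^{-\delta}w_j^*\text{ for all }j\}$ we have $K(f_0,b)<2\delta$. This set has positive prior probability by (S).

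Now suppose that (1) fails. Let $U=\{P:\|P-P_0\|<0.1\}$, and let $D_k$ be the set of weight vectors of order $k$ with $\max_jw_j>1/2$. Choose $k_0\ge2$ so that all intervals of length $2/\sqrt{k_0}$ have $P_0$-probability at most $0.1$. If $k\ge k_0$ and $w\in D_k$, then by (4) the density $b(\cdot;k,w)$ gives mass more than $0.36$ to such an interval. It therefore lies outside $U$. Define
$$Y_n=\sum_{k\ge k_0}p(k)\int_{D_k}\prod_{i=1}^nb(X_i;k,w)\,\mu_k(dw).$$

Given $a$, take $k\ge k_0$ and $w^*$ from Lemma 1. The open set $\{w\in D_k:w_j>w_j^*/4\text{ for all }j\}$ contains the average of $w^*$ and $(1,0,\ldots,0)$, so it has positive measure. By the strong law, $\liminf Y_n^{1/n}\ge e^a/4$ a.s. As $a$ is arbitrary, $Y_n^{1/n}\to\infty$ a.s.

Choose $n_1<n_2<\cdots$ so that the event $\inf_{n\ge n_i}Y_n^{1/n}<2i$ has probability at most $2^{-i}$. Put $a_n=i$ for $n_i\le n<n_{i+1}$, and $a_n=1$ for $n<n_1$. Then $a_n\to\infty$ and, a.s., $Y_n\ge(2a_n)^n$ eventually. Let
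$$\tau_k=\min\{1,\ \inf_n(a_n/k)^n\}>0.$$
For $k\ge k_0$, let the $\mu_k$-density of $H_k$ equal $\tau_k$ off $D_k$ and a constant on $D_k$. That constant is at least one. For $k<k_0$ let $H_k=\mu_k$. These distributions are exchangeable and have positive densities. Since $b\le k$ on $\mathcal B_k$, a.s. for large $n$,
$$\pi(U|X^n)\le\frac{k_0^n+\sum_{k\ge k_0}p(k)\tau_kk^n}{Y_n}\le\frac{k_0^n+a_n^n}{(2a_n)^n}\to0.\quad\diamond$$

## 3 Strong consistency

The total variation distance $d(f,g)=\int(f-g)^+$ defines the same neighborhoods as the Hellinger distance. Hellinger consistency therefore means that $\pi(\mathcal N_\epsilon|X^n)\to1$ a.s. for every $\epsilon\in(0,1)$, where
$$\mathcal N_\epsilon=\{b:d(b,f_0)\le\epsilon\}.$$

The uniform density is a special case, because it is an atom of $\pi$. If $f_0=1$, then $I_n\ge p(1)$. Also, $I_n(\{b\ne f_0\})$ is the likelihood ratio martingale of a measure that is singular with respect to $P_0^\infty$, by the strong law, so it tends to zero a.s. Thus the posterior is always Hellinger consistent at $f_0=1$. All other densities are covered by the next theorem.

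**Theorem 3** *Fix $p$, with $p(k)>0$ for all $k$, and a non-uniform density $f_0$. The following are equivalent.*

*(A) Conditions (1) and (2) hold.*

*(B) The posterior is Hellinger consistent at $P_0$ whenever the $H_k$ have full support.*

*(C) The posterior is Hellinger consistent at $P_0$ whenever the $H_k$ have positive densities.*

The proof needs two lemmas. The first shows that orders up to a small multiple of $n^2$ can be handled by a histogram test of the kind studied by Barron (1989).

We use here, and again later, the bounded differences inequality (McDiarmid, 1989). If a function of $m$ independent variables changes by at most $a$ when one variable is changed, then each one-sided deviation of size $y$ from its mean has probability at most $\exp\{-2y^2/(ma^2)\}$.

**Lemma 2** *Let $f_0$ be any density and let $\epsilon\in(0,1)$.*

*(i) There are $C\ge1$ and families $\mathcal A_N$ of $2^N$ sets with the following property. If $N\ge C\sqrt k$ and $b\in\mathcal B_k\setminus\mathcal N_\epsilon$, then $P_0(A)-\int_Ab>\epsilon/2$ for some $A\in\mathcal A_N$.*

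*(ii) There are $\delta\in(0,1/2)$ and sets $\Omega_n'$ such that, for large $n$ and every Bernstein prior,*
$$P_0^n(\Omega_n')\le e^{-cn},\qquad\mathbf P(\tilde b\notin\mathcal N_\epsilon,\ \tilde k<\delta^2n^2,\ X^n\notin\Omega_n')\le e^{-cn}.$$

*Proof.* Choose $a\in(0,1/2)$ with $P_0[a,1-a]\ge1-\epsilon/6$. Cut $[a,1-a]$ into $N$ equal cells, let $\mathcal A_N$ consist of their unions, and let a bar denote averaging over cells. Each $\beta_{j,k}$ is unimodal, so by (3) its variation on $[a,1-a]$ is at most $2\sqrt{2k/a}$. The same bound holds for every $b\in\mathcal B_k$. For $C$ large enough and $N\ge C\sqrt k$, we thus have
$$\int_a^{1-a}|b-\bar b|\le\frac{2\sqrt{2k/a}}N\le\frac\epsilon6,\qquad\int_a^{1-a}|f_0-\bar f_0|\le\frac\epsilon6.$$
If $\int(f_0-b)^+>\epsilon$, it follows that $\int_a^{1-a}(\bar f_0-\bar b)^+>\epsilon/2$. The set $A=\{\bar f_0>\bar b\}$ proves (i).

For (ii), take $N=\lfloor n\epsilon^2/16\rfloor$ and $\delta=\epsilon^2/(32C)$. Let $\Omega_n'$ be the event that some $A\in\mathcal A_N$ has empirical frequency below $P_0(A)-\epsilon/4$. Then $P_0^n(\Omega_n')\le2^Ne^{-n\epsilon^2/8}\le e^{-n\epsilon^2/16}$. For large $n$, part (i) applies to every $b\notin\mathcal N_\epsilon$ of order less than $\delta^2n^2$. Under such a $b$, the complement of $\Omega_n'$ has probability at most $e^{-n\epsilon^2/8}$. $\diamond$

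The second lemma is known; the argument is that of Walker (2004, Theorem 4).

**Lemma 3** *Let $\mathcal F$ be a closed convex set of densities with $d(f,f_0)\ge\epsilon$ on $\mathcal F$, and let $\nu$ be a measure on $\mathcal F$ of mass at most one. Then $E_0(\int R_n\,d\nu)^{1/2}\le e^{-n\epsilon^2/2}$.*

*Proof.* Passing from $n$ to $n+1$ multiplies the integral by $f(X_{n+1})/f_0(X_{n+1})$, where $f\in\mathcal F$ depends only on $X^n$. The square root of this factor has conditional mean $\int\sqrt{ff_0}\le(1-\epsilon^2)^{1/2}$. $\diamond$

**Proof of Theorem 3.** Under (2), Markov's inequality gives $\mathbf P(\tilde k\ge\delta^2n^2)\le e^{-cn}$ for large $n$. So (A) implies (B), by Lemma 2 and Theorems 1 and 2. Clearly (B) implies (C), and (C) implies (1) by Theorem 2. It remains to construct an inconsistent posterior when (1) holds and (2) fails. Fix $0<\epsilon<\min\{1/2,d(1,f_0)\}$.

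*Step 1: priors outside $\mathcal N_\epsilon$ that predict well.* Since (2) fails, there are orders $k_l\uparrow\infty$ with
$$\gamma_l=\{1+\log(1/p(k_l))\}/\sqrt{k_l}\to0.$$
Put $n_l=\lceil\gamma_l^{2/3}\sqrt{k_l}\rceil$ and $m_l=\lceil\gamma_l^{1/3}\sqrt{k_l}\rceil$. Then
$$n_l\to\infty,\qquad\log(1/p(k_l))=o(n_l),\qquad n_l=o(m_l),\qquad m_l=o(\sqrt{k_l}). \tag{6}$$
By Lemma 1 there are $b_l^*=b(\cdot;k_l,w_l^*)$ with $K(f_0,b_l^*)\to0$.

For $k=k_l$, let $\hat w$ be the vector of relative frequencies of $m_l$ independent labels drawn from $w_l^*$. Let $H_k'$ be the law of $(1-1/k)\hat w+u/k$, where $u\sim\mu_k$ is independent of $\hat w$. This law is absolutely continuous. By (4), each density it produces gives mass at least $0.72(1-1/k_l)$ to a set of length at most $2m_l/\sqrt{k_l}$, which tends to zero. After discarding finitely many $l$, all these densities lie outside $\mathcal N_\epsilon$, and $n_l<m_l$.

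For every other $k\ge2$, let $H_k'$ be $\mu_k$ conditioned on $b\notin\mathcal N_\epsilon$. This is an open set of weights, and it contains the uniform vector.

Put $Y_l=\frac12p(k_l)\int R_{n_l}\,dH_{k_l}'$. Expand the product in $R_{n_l}$, and keep only the terms in which the observations use distinct members of the sample of $m_l$ labels. By independence of the labels,
$$Y_l\ge\tfrac12\,p(k_l)\,(1-1/k_l)^{n_l}\,(1-n_l/m_l)^{n_l}\,R_{n_l}(b_l^*).$$
Since $E_0(\log R_n)^+\le E_0R_n\le1$, we have $E_0(\log R_{n_l}(b_l^*))^-\le n_lK(f_0,b_l^*)+1=o(n_l)$. In view of (6), there are numbers $a_l\to\infty$, with $a_l=o(n_l)$, such that $Y_l\ge e^{-a_l}$ with probability tending to one.

*Step 2: making the densities positive.* Cover the Bernstein densities other than $f_0$ by countably many closed $d$-balls $\mathcal F_1,\mathcal F_2,\ldots$, where $\mathcal F_i$ is at distance $\epsilon_i>0$ from $f_0$. Define $\tau_i$ by
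$$\tau_i^{1/2}=2^{-i}\min\{1,\ \inf_l\exp(n_l\epsilon_i^2/2-a_l)\}.$$
It is positive because $a_l=o(n_l)$. Put $\tau(b)=\tau_i$ if $i$ is the first index with $b\in\mathcal F_i$, and put $\tau(f_0)=1/4$. For $k\ge2$ let
$$H_k(dw)=\tau(b(\cdot;k,w))\,\mu_k(dw)+\theta_kH_k'(dw),$$
where $\theta_k\ge1/2$ makes the total mass one. Each $H_k$ has a positive density, and $I_{n_l}\ge Y_l$.

Neither $\mathcal B_1$ nor the $H_k'$ contribute to $I_n(\mathcal N_\epsilon)$. The measure $\nu=\sum_{k\ge2}p(k)\mu_k$, viewed as a measure on densities, gives no mass to $f_0$. Lemma 3 therefore yields
$$E_0\,I_{n_l}(\mathcal N_\epsilon)^{1/2}\le\sum_i\tau_i^{1/2}E_0\Big(\int_{\mathcal F_i}R_{n_l}\,d\nu\Big)^{1/2}\le\sum_i\tau_i^{1/2}e^{-n_l\epsilon_i^2/2}\le e^{-a_l}.$$
Thus $I_{n_l}(\mathcal N_\epsilon)=O_P(e^{-2a_l})$, and $\pi(\mathcal N_\epsilon|X^{n_l})\to0$ in probability. So (C) fails. $\diamond$

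## 4 Strong consistency when the tail of $p$ is unrestricted

The weights in the last proof were built from $f_0$. We now show that a little symmetry in the weights makes (2) unnecessary.

**Theorem 4** *Suppose that each $H_k$ is invariant under permutations of the coordinates. Then, for every $p$, the posterior is Hellinger consistent at every $f_0$ satisfying (1).*

By Theorem 2, condition (1) cannot be weakened here.

For priors centered at a guess, write the weights as $\tilde w_j=\tilde F((j-1)/\tilde k,\,j/\tilde k]$, where $\tilde F$ is a species sampling process (Pitman, 1996):
$$\tilde F=\sum_{l\ge1}W_l\,\delta_{Z_l}+\Big(1-\sum_{l\ge1}W_l\Big)\tilde G. \tag{7}$$
Here $\tilde G$ is a probability on $(0,1]$, and $W=(W_1,W_2,\ldots)$ is nonnegative with sum at most one. The joint law of $(\tilde k,\tilde G,W)$ is arbitrary. Given these variables, the $Z_l$ are i.i.d. from $\tilde G$. Every Bernstein prior has at least one such representation, since we may take $W=0$.

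Given $(\tilde k,\tilde G,W)$, draw indices $S_1,S_2,\ldots$ independently of each other and of the $Z_l$. Each equals $l\ge1$ with probability $W_l$, and equals $0$ otherwise. Partition $\{1,\ldots,n\}$ by grouping together equal nonzero indices, and leave each $i$ with $S_i=0$ as a singleton. Let $T_n$ be the number of blocks.

**Theorem 5** *Assume (1). Suppose that, for some $r>0$ and some weak neighborhood $U$ of $P_0$,*
$$\mathbf P(\tilde k\ge n^2,\ \tilde G\in U,\ T_n=n)\le e^{-rn}\quad\text{for all large }n. \tag{8}$$
*Then $\pi(\mathcal N_\epsilon^c|X^n)\to0$ a.s., exponentially fast, for every $\epsilon>0$.*

Inconsistency thus requires a large order, a nearly correct guess and an absence of ties, all at the same time. Condition (2) controls the first of these. Controlling either of the others leaves $p$ free. In particular, (8) holds for every $p$ if $\tilde G$ is a fixed $G\ne P_0$, whatever the law of $W$ given $\tilde k$.

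To prove the two theorems we need a test against all large orders at once. For an order $k$, a probability $G$ on $(0,1]$ and a partition $\mathcal C$ of $\{1,\ldots,n\}$ into $|\mathcal C|$ blocks, define a law $Q_{k,G,\mathcal C}$ of $X^n$ as follows. Each block receives a center, drawn independently from $G$. Given the centers, the $X_i$ are independent, and $X_i$ has density $\beta_{\lceil kz\rceil,k}$ if its block has center $z$.

**Lemma 4** *Let $f_0$ be any density and let $\delta,\eta\in(0,1)$. There are $c>0$ and sets $\Omega_n''$ such that, for all large $n$,*
$$P_0^n(\Omega_n'')\le e^{-cn},\qquad Q_{k,G,\mathcal C}(X^n\notin\Omega_n'')\le e^{-cn}.$$
*The second bound holds simultaneously for all $k\ge\delta^2n^2$ and all $G,\mathcal C$ such that*
$$\frac{|\mathcal C|}n\,G(J)\le P_0(J)-\eta\quad\text{for some interval }J=[0,x]\text{ or }J=(x,1]. \tag{9}$$

The statistic we use is the vacancy of coverage theory (Hall, 1988). Where centers are scarce, long gaps between observations are too frequent. For gaps of length $2t/n$ the excess is exponentially small in $t$, but the blurring caused by the kernel is exponentially small in $t^2$ and cannot hide it.

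**Proof of Lemma 4.** *Step 1: the test.* Choose $\Lambda\ge1$ so that $\lambda(D)\le1/\Lambda$ implies $P_0(D)\le\eta/4$, and put $\kappa=\eta/(8\Lambda)$. Next choose $t$ so large that, with $\Delta=\kappa e^{-2t\Lambda}/3$,
$$e^{t\eta/4}\ge2,\qquad4t\,e^{-2\delta^2\kappa^2t^2}\le\Delta. \tag{10}$$
Finally, partition $[0,1]$ into $N\ge\Lambda$ equal cells, with $N$ so large that the cell average $\bar f$ of $f_0$ satisfies
$$2t\int|f_0-\bar f|\le\Delta. \tag{11}$$
None of these choices depends on $n$. For a union $A$ of cells, let
$$V(A)=\lambda\{x\in A:|X_i-x|>t/n\text{ for all }i\le n\},\qquad v(A)=\int_Ae^{-2tf_0}.$$
Let $\Omega_n''$ be the event that $V(A)>v(A)+\Delta$ for some such $A$.

By Lebesgue's differentiation theorem and dominated convergence,
$$E_0V(A)=\int_A\big(1-P_0[x-t/n,\,x+t/n]\big)^n\,dx\to v(A).$$
Changing one observation changes $V(A)$ by at most $2t/n$. Hence $P_0^n(\Omega_n'')\le2^N\exp\{-n\Delta^2/(8t^2)\}$ for large $n$.

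*Step 2: a region with too few centers.* Fix $k\ge\delta^2n^2$ and $G,\mathcal C$ satisfying (9), and write $T=|\mathcal C|$. Let $\bar g$ be the step function equal to $(T/n)\,N\,G(D)$ on each cell $D$. The cells contained in $J$ cover all of $J$ except part of one cell, whose $P_0$-probability is at most $\eta/4$. So $\int(\bar f-\bar g)^+\ge3\eta/4$. Define
$$A=\{\bar g+\eta/4\le\bar f\le\Lambda\}.$$
Since $\lambda(\bar f>\Lambda)\le1/\Lambda$,
$$\frac{3\eta}4\le\Lambda\,\lambda(A)+\frac\eta4+P_0(\bar f>\Lambda)\le\Lambda\,\lambda(A)+\frac\eta2.$$
Therefore $\lambda(A)\ge2\kappa$. On $A$ we have $(1+\kappa)\bar g\le\bar g+\eta/8\le\bar f-\eta/8$, and so, by (10),
$$e^{-2t(1+\kappa)\bar g}\ge2e^{-2t\bar f}\ge e^{-2t\bar f}+e^{-2t\Lambda}.$$
Integrating over $A$ and using (11),
$$\int_Ae^{-2t(1+\kappa)\bar g}\ge v(A)-\Delta+2\kappa e^{-2t\Lambda}=v(A)+5\Delta. \tag{12}$$

*Step 3: gaps between the centers.* From now on probabilities refer to $Q_{k,G,\mathcal C}$. Put $s=(1+\kappa)t/n$, and let $V'$ be the length of the set of points of $A$ farther than $s$ from every center.

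For a cell $D$, let $D^-$ consist of its points farther than $s$ from its endpoints. It has length $\ell=1/N-2s$, and $\int_{D^-}G[x-s,x+s]\,dx\le2sG(D)$. For large $n$, Jensen's inequality gives
$$\int_D\big(1-G[x-s,x+s]\big)^T dx\ \ge\ \ell\Big(1-\frac{2sG(D)}\ell\Big)^T=\int_De^{-2t(1+\kappa)\bar g}+O(1/n).$$
The error is uniform in $G$ and in $T\le n$. Summing over the cells of $A$ and using (12), the mean of $V'$ is at least $v(A)+4\Delta$ for large $n$. Changing one center changes $V'$ by at most $2s\le4t/n$. Hence
$$V'>v(A)+3\Delta \tag{13}$$
except with probability at most $\exp\{-n\Delta^2/(8t^2)\}$.

*Step 4: gaps between the observations.* Let $B$ be the number of observations farther than $\kappa t/n$ from their own center. Given the centers, $B$ is a sum of independent indicators. By (4) and (10), each has mean at most $2e^{-2\delta^2\kappa^2t^2}\le\Delta/(2t)$. So $B\le n\Delta/t$ except with probability at most $\exp\{-n\Delta^2/(2t^2)\}$.

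A point farther than $s$ from every center is farther than $t/n$ from each of the other $n-B$ observations. Thus $V(A)\ge V'-2tB/n$. Outside the two exceptional events, (13) now gives $V(A)>v(A)+\Delta$, that is, $X^n\in\Omega_n''$. $\diamond$

**Proof of Theorem 4.** The uniform density was treated in Section 3. For any other $f_0$ there are $\eta\in(0,1)$ and an interval $J$ of the form in (9) with $\lambda(J)\le P_0(J)-\eta$. So (9) holds for $G=\lambda$ and every $\mathcal C$. Given $\epsilon$, take $\delta$ and $\Omega_n'$ from Lemma 2, and then $\Omega_n''$ from Lemma 4.

Generate each $X_i$ by drawing a label $j$ from $\tilde w$ and then sampling from $\beta_{j,\tilde k}$. Let $\mathcal C$ be the partition formed by equal labels. By exchangeability of the weights, given $\tilde k=k$ and $\mathcal C$, the labels of the blocks are a uniform sample without replacement from $\{1,\ldots,k\}$. Under $Q_{k,\lambda,\mathcal C}$ they are a uniform sample with replacement. For $k\ge\delta^2n^2$ and large $n$, the conditional law of $X^n$ is therefore bounded by
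$$(1-n/k)^{-n}\,Q_{k,\lambda,\mathcal C}\le e^{2/\delta^2}Q_{k,\lambda,\mathcal C}.$$
Hence $\mathbf P(\tilde k\ge\delta^2n^2,\ X^n\notin\Omega_n'')\le e^{2/\delta^2}e^{-cn}$. By Theorem 2, we can apply Theorem 1 with $A=\mathcal N_\epsilon^c$ and $\Omega_n=\Omega_n'\cup\Omega_n''$. $\diamond$

**Proof of Theorem 5.** Generate $X_i$ from the kernel with center $Z_{S_i}$, using a fresh center from $\tilde G$ when $S_i=0$. This reproduces the model (a)–(c). Given $\tilde k=k$, $\tilde G=G$ and the partition $\mathcal C$ formed by the indices, the law of $X^n$ is $Q_{k,G,\mathcal C}$.

Let $\epsilon,\eta\in(0,1)$, take $\delta$ from Lemma 2, and put $\Omega_n=\Omega_n'\cup\Omega_n''$. Condition (9) holds if $\|G-P_0\|>\eta$. It also holds, with $J=[0,1]$, if $|\mathcal C|\le(1-\eta)n$. So for large $n$ we have $P_0^n(\Omega_n)\le e^{-cn}$ and
$$\mathbf P(\tilde b\notin\mathcal N_\epsilon,\ X^n\notin\Omega_n)\le e^{-cn}+\mathbf P\big(\tilde b\notin\mathcal N_\epsilon,\ \tilde k\ge\delta^2n^2,\ \|\tilde G-P_0\|\le\eta,\ T_n>(1-\eta)n\big). \tag{14}$$

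Now choose $\eta$ so small that $1-2\eta\ge e^{-r/2}$ and $U\supset\{G:\|G-P_0\|\le\eta\}$. Let $m=\lfloor\delta n\rfloor\le n/2$, and pick a uniformly random subset of $\{1,\ldots,n\}$ of size $m$, independently of everything else. If $T_n>(1-\eta)n$, its members lie in distinct blocks with conditional probability at least
$$\prod_{i=0}^{m-1}\frac{T_n-i}{n-i}\ge(1-2\eta)^m\ge e^{-rm/2}.$$
The $S_i$ are exchangeable given $(\tilde k,\tilde G)$, so the random subset may be replaced by $\{1,\ldots,m\}$. By (8), the last term of (14) is then at most
$$e^{rm/2}\,\mathbf P(\tilde k\ge m^2,\ \tilde G\in U,\ T_m=m)\le e^{-rm/2}.$$
Theorems 1 and 2 complete the proof. $\diamond$

## 5 Asymptotic behavior when the prior guess is true

For a fixed guess $G$, Theorem 5 leaves only the case $P_0=G$. We now fix the conditional law of $W$ given $\tilde k$, and ask whether consistency holds there for every $p$.

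The Dirichlet process $\mathcal D(MG)$ has the form (7). Its weights are obtained by stick breaking with independent beta$(1,M)$ proportions (Sethuraman, 1994), and
$$\mathbf P(T_n=n)=\prod_{i=1}^{n-1}\frac M{M+i}. \tag{15}$$

**Theorem 6** *Let $\tilde G=P_0$, where $f_0$ satisfies (1) and is not a Bernstein density, and suppose that the $H_k$ have full support.*

*(a) Let $W$ be independent of $\tilde k$, with $\sum_lW_l=1$, and put $q_n=\mathbf P(T_n=n)$. The posterior is Hellinger consistent at $P_0$ for every $p$ if and only if $\limsup q_n^{1/n}<1$.*

*(b) Let $\tilde F$ given $\tilde k=k$ be $\mathcal D(M_kP_0)$. The posterior is Hellinger consistent at $P_0$ for every $p$ if and only if there is no sequence of orders along which $M_k\to\infty$ and $M_k=O(\sqrt k)$.*

*In either case, when the condition fails, the posterior is inconsistent for all $p$ in a dense $G_\delta$ subset of the probability functions, with the $\ell_1$ metric.*

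The use of Baire category to prove inconsistency goes back to Freedman (1965).

**Proof of Theorem 6.** In case (b) we write $\tilde w_j=\Gamma_j/\sum_i\Gamma_i$. Here the $\Gamma_j$ are independent gamma variables with unit scale and shapes $M_k\xi_j$, where $\xi_j=P_0((j-1)/k,j/k]$.

*Step 1: sufficiency.* In case (a) this follows from Theorem 5. In case (b), fix $\epsilon$, take $C$ from Lemma 2, and put $\rho=64(2C+1)/\epsilon^2$. We bound the last term of (14), with $\eta=1/2$.

By hypothesis, $M^*=\sup\{M_k:M_k\le\rho\sqrt k\}$ is finite. For these orders, (15) and a union bound over subsets of size $m=\lceil n/2\rceil$ give
$$\mathbf P(T_n>n/2\mid\tilde k=k)\le2^n(M^*)^{m-1}/(m-1)!\le e^{-n}$$
for large $n$.

Suppose instead that $M_k>\rho\sqrt k$, and that $k$ is so large that $d(B_kf_0,f_0)\le\epsilon/4$. Let $N=\lceil C\sqrt k\rceil$. For $A\in\mathcal A_N$ put
$$u_j=\int_A\beta_{j,k},\qquad\bar u=\sum_j\xi_ju_j,\qquad y_j=\bar u-\epsilon/4-u_j.$$
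Since $\bar u\ge P_0(A)-\epsilon/4$, the event $P_0(A)-\int_A\tilde b>\epsilon/2$ implies $\sum_j\Gamma_jy_j>0$. This is impossible unless $\bar u>\epsilon/4$, and then $|y_j|\le1$. Apply Markov's inequality to $\exp(t\sum_j\Gamma_jy_j)$ with $t=\epsilon/8$, and use $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. The probability of the event is at most
$$\prod_j(1-ty_j)^{-M_k\xi_j}\le\exp\{M_k(t^2-t\epsilon/4)\}=e^{-M_k\epsilon^2/64}.$$
By Lemma 2(i), $\pi_k(\mathcal N_\epsilon^c)\le2^Ne^{-(2C+1)\sqrt k}\le e^{-\sqrt k}$. Hence the last term of (14) is at most $e^{-n}+e^{-\delta n}$, and Theorem 1 applies.

*Step 2: consequences of the failure of the condition.* We claim that there are an infinite set $\mathcal K$ of orders, constants $\epsilon>0$ and $0\le\gamma<1$, and numbers $q_n>0$ with $\limsup q_n^{1/n}=1$, such that for each fixed $n$, as $k\to\infty$ in $\mathcal K$,
$$\mathbf P(T_n=n\mid\tilde k=k)\to q_n,\qquad\limsup\pi_k(\mathcal N_\epsilon)\le\gamma q_n. \tag{16}$$

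In case (a), the given $q_n$ are positive, because they are nonincreasing and $\limsup q_n^{1/n}=1$. Almost surely, finitely many atoms of $\tilde F$ carry mass at least $0.9$. By (4), the Bernstein density of order $k$ built from $\tilde F$ gives mass more than $0.64$ to a set whose length tends to zero. So $\pi_k(\mathcal N_{1/2})\to0$, and (16) holds with $\gamma=0$.

In case (b), take a sequence along which $M_k\to\infty$ and $M_k\le\rho\sqrt k$, for some constant $\rho$. By (15) we may take $q_n=1$. It suffices to show that $d(\tilde b,f_0)$ does not tend to zero in $\pi_k$-mean along this sequence, for then (16) holds along a subsequence.

Suppose that it does. Let $\hat b=M_k^{-1}\sum_j\Gamma_j\beta_{j,k}$. Since $E\int|\hat b-\tilde b|\le M_k^{-1/2}$, we also have $E\int|\hat b-f_0|\to0$. Now $Ee^{-\hat b(x)}=e^{-\psi_k(x)}$, where
$$\psi_k=\sum_j\xi_j\,M_k\log(1+\beta_{j,k}/M_k).$$
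Thus $e^{-\psi_k}\to e^{-f_0}$ in $L_1$. So $\psi_k\to f_0$ in measure, and Fatou's lemma gives $\liminf\int\psi_k\ge1$.

On the other hand, by (4), each $\beta_{j,k}$ has mass at least $1/4$ on the set $\{\beta_{j,k}\ge\sqrt k/8\}$. On that set $\beta_{j,k}/M_k\ge1/(8\rho)$, and therefore
$$M_k\log(1+\beta_{j,k}/M_k)\le\theta\,\beta_{j,k},\qquad\theta=8\rho\log\{1+1/(8\rho)\}<1.$$
Elsewhere the left side is at most $\beta_{j,k}$. Hence $\int\psi_k\le1-(1-\theta)/4$, a contradiction. This proves (16).

*Step 3: the category argument.* Consider the complete metric space of all probability functions $p$, allowing zeros for the moment. Indicate dependence on $p$ by a superscript, and put $\Psi_n(p)=E_0\,\pi^p(\mathcal N_\epsilon|X^n)$. We have $I_n^p>0$ a.s., and $E_0|I_n^p(A)-I_n^{p'}(A)|\le\|p-p'\|_1$ for every $A$. So $\Psi_n$ is continuous, and the sets
$$O_m=\{p:\Psi_n(p)<(1+\gamma)/2\text{ for some }n\ge m\}$$
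are open.

To show that they are dense, take a finitely supported $p$ and $\tau\in(0,1)$. Let $p_k$ be the mixture that gives weight $1-\tau$ to $p$ and weight $\tau$ to the single order $k$. Given $\tilde k=k$ and $T_n=n$, the observations are i.i.d. from $B_kf_0$. Hence
$$\int R_n\,d\pi_k\ge\mathbf P(T_n=n\mid\tilde k=k)\,R_n(B_kf_0). \tag{17}$$
For fixed $n$, the right side tends to $q_n$ in probability as $k\to\infty$ in $\mathcal K$, by (5) and (16). Also,
$$\pi^{p_k}(\mathcal N_\epsilon|X^n)\le\min\Big\{1,\ \frac{I_n^p+\tau\int_{\mathcal N_\epsilon}R_n\,d\pi_k}{\tau\int R_n\,d\pi_k}\Big\},\qquad E_0\int_{\mathcal N_\epsilon}R_n\,d\pi_k\le\pi_k(\mathcal N_\epsilon).$$
It follows that
$$\limsup_{k\in\mathcal K}\Psi_n(p_k)\le E_0\min\Big\{1,\frac{I_n^p}{\tau q_n}\Big\}+\gamma\le\frac{E_0(I_n^p)^{1/2}}{(\tau q_n)^{1/2}}+\gamma.$$

The prior $\pi^p$ is carried by a single set $\mathcal B_{k_0}$, which is compact and convex and does not contain $f_0$. By Lemma 3, $E_0(I_n^p)^{1/2}\le e^{-cn}$. Since $\limsup q_n^{1/n}=1$, we can choose first $n\ge m$ and then $k$ so that $p_k\in O_m$. As $\|p_k-p\|_1\le2\tau$, the set $O_m$ is dense.

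The sets $\{p:p(k)>0\}$ are also open and dense. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. Every $p$ in it is strictly positive and has $\liminf_n\Psi_n(p)<1$, which rules out consistency. $\diamond$

## 6 Examples

Throughout this section $f_0$ satisfies (1).

**Example 1.** *Dirichlet distributions on the weights.* Let $H_k$ be Dirichlet with arbitrary positive parameters $\alpha_{1,k},\ldots,\alpha_{k,k}$. This corresponds to $\mathcal D(M_kG_k)$ with $M_kG_k=\sum_j\alpha_{j,k}\delta_{j/k}$. By Theorem 5, the posterior is Hellinger consistent for every $p$, unless some subsequence of the $G_k$ converges weakly to $P_0$. If $\alpha_{j,k}$ does not depend on $j$, Theorem 4 shows that there is no exception. This covers the uniform and Jeffreys priors on the simplex.

**Example 2.** *Dirichlet and Pitman–Yor processes.* Let $G$ have full support, and let $\tilde F$ be a Pitman–Yor process with base measure $G$, precision $M>0$ and discount $\sigma\in[0,1)$. The case $\sigma=0$ is the Bernstein–Dirichlet prior. Here (Pitman, 1996)
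$$q_n=\prod_{i=1}^{n-1}\frac{M+i\sigma}{M+i},$$
so $q_n^{1/n}\to\sigma<1$. By Theorem 5, the posterior is Hellinger consistent for every $p$, with no exceptional density.

Hyperpriors can change this conclusion at $P_0=G$, and only there. Suppose that $\sigma=0$ and that $M$ is random and independent of $\tilde k$. For every $L>0$, (15) gives
$$e^{-n/(2L)}\,\mathbf P(M\ge Ln)\le q_n\le\mathbf P(M>n)+\prod_{i=1}^{n-1}\frac n{n+i}.$$
So the condition of Theorem 6(a) holds exactly when $Ee^{cM}<\infty$ for some $c>0$. It holds for a gamma hyperprior and fails for a lognormal one. It also fails if $M$ is fixed and $\sigma$ has a beta hyperprior, since then $q_n\ge E\sigma^{n-1}$, which decays polynomially.

**Example 3.** *An explicit inconsistent posterior.* Let
$$f_0(x)=\tfrac12+|2x-1|,\qquad p(k)\propto k^{-2},\qquad\tilde F\mid\tilde k=k\ \sim\ \mathcal D(k^{1/4}P_0).$$
Here $f_0$ is Lipschitz and positive, and the $H_k$ have positive densities, so the posterior is weakly consistent. We show that $\pi(\mathcal N_{1/2}|X^n)\to0$ a.s.

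First we bound the denominator. Apply (17) with $k=n^8$. By (15), $\mathbf P(T_n=n\mid\tilde k=k)\ge e^{-1/2}$, and by (5), $B_kf_0/f_0\ge1-4n^{-4}$. Therefore $I_n\ge cn^{-16}$ for $n\ge2$.

Next, let $m=\lfloor\sqrt k/30\rfloor$. Suppose that the first $m$ stick-breaking weights sum to at least $0.9$. Then $\tilde b$ gives mass more than $0.64$ to a set of length at most $1/15$, whose $P_0$-probability is at most $0.1$, so $\tilde b\notin\mathcal N_{1/2}$. The mass left after $m$ breaks is $e^{-\Gamma/M_k}$, where $\Gamma$ is gamma with shape $m$. Since $Ee^{-\Gamma}=2^{-m}$, Markov's inequality gives
$$\pi_k(\mathcal N_{1/2})\le10^{M_k}2^{-m}=O(e^{-c\sqrt k}).$$

Finally, every $b\in\mathcal B_k$ satisfies $|b''|\le2k^3$. Take $h=1/(4k^3)$ and $|x-1/2|\le h/2$. The centered second difference at $x$ with step $h$ is at least $2h$ for $f_0$, and at most $h/2$ for $b$. Integrating over these $x$ gives $4\int|f_0-b|\ge h^2$, that is, $d(b,f_0)\ge k^{-6}/128$.

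Apply Lemma 3 to $\pi_k$ conditioned on $\mathcal N_{1/2}$, with $\mathcal F=\mathcal B_k$, and split the resulting sum at $k=n^{2/25}$. We obtain
$$E_0\,I_n(\mathcal N_{1/2})^{1/2}\le\sum_k\pi_k(\mathcal N_{1/2})^{1/2}e^{-cnk^{-12}}=O\big(e^{-cn^{1/25}}\big).$$
Hence $\sum_nE_0\,\pi(\mathcal N_{1/2}|X^n)^{1/2}<\infty$, which proves the claim.

By Theorem 6, consistency is restored if $k^{1/4}$ is replaced by $1$ or by $k^{3/4}$. By Theorem 5, it is also restored if the base measure is replaced by any *incorrect* guess with full support. Bariletto and Walker (2025) observe that the counterexample of Barron, Schervish and Wasserman (1999) relies on prior atoms at discontinuous densities. The present example shows that the same failure can occur in a Dirichlet mixture of smooth kernels.

## 7 Final remarks

When nothing but full support is assumed of the weights, (1) and (2) are the exact conditions for Hellinger consistency at a non-uniform density. For exchangeable weights, (1) alone is exact. The necessity statements concern these classes of priors. They do not exclude that one particular prior is consistent at some densities of infinite entropy. Likewise, Theorem 6 decides whether every $p$ gives consistency at the prior guess, but does not classify each individual $p$.

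We have not studied rates of contraction. Lemma 4 uses the beta kernel only through the tail bound (4), which suggests that it may be useful for other mixtures with light-tailed kernels, including Bernstein priors on $[0,1]^d$.

## Appendix

**Nesting.** The inclusion $\mathcal B_k\subset\mathcal B_{k+1}$ follows from the identity
$$(k+1)\beta_{j,k}=(k-j+1)\beta_{j,k+1}+j\beta_{j+1,k+1}.$$

**Proof of (3).** We have $\beta_{j,k}(x)=k\Pr(S=j-1)\le k$, where $S$ is binomial$(k-1,x)$. For $k\ge2$ and $|u|\le\pi$, the modulus of the characteristic function of $S$ is
$$\{1-4x(1-x)\sin^2(u/2)\}^{(k-1)/2}\le\exp\{-kx(1-x)u^2/\pi^2\}.$$
Fourier inversion gives $\Pr(S=j-1)\le(\sqrt\pi/2)\{kx(1-x)\}^{-1/2}$. The case $k=1$ is trivial. $\diamond$

**Proof of (4).** The density $\beta_{j,k}$ is that of the $j$th smallest of $k$ independent uniform variables. If this order statistic exceeds $y+s$, at most $j-1\le ky$ of the variables lie below $y+s$. If it is less than $y-s$, at least $j\ge ky$ of them lie below $y-s$. By the bounded differences inequality, each event has probability at most $e^{-2ks^2}$. $\diamond$

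**Proof of (5).** With $S$ as above and $Y$ an independent uniform variable, $B_kf(x)=Ef((S+Y)/k)$. So $B_k$ preserves constant bounds. Moreover,
$$E\{(S+Y)/k-x\}^2=k^{-2}\{(k-1)x(1-x)+\tfrac1{12}+(\tfrac12-x)^2\}\le1/k,$$
which gives the bound for Lipschitz functions. These are dense in $L_1$, and $B_k$ extends linearly to a contraction of $L_1$. Hence $B_kf\to f$ in $L_1$ for every density $f$. $\diamond$
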